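# The Best Worst-Case Rate of Memory-Limited Adaptive Algorithms under a Two-Sided Mixing Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-path analyses of the LMS and delayed LMS (DLMS) algorithms replace independence of the input vectors by a deterministic mixing condition. We determine how far the resulting rates can be improved when memory is limited. We consider noise-free data, an optimal weight vector of norm at most one, and unit input vectors in $\mathbb R^N$ that need not come from a tapped delay line. Each successive block of $N$ inputs has a Gram matrix with spectrum in $[1-\rho,1+\rho]$, where $\rho=(\kappa-1)/(\kappa+1)$.

For fixed $\kappa$ and $t$, and $N\to\infty$, no algorithm with $o(N^2/\ln N)$ bits of memory has worst-case error below $\rho^t-o(1)$ after $t$ blocks. This includes nonlinear and randomized algorithms. Block LMS attains $\rho^t+o(1)$ with $O(N\ln N)$ bits, so its rate is exactly optimal and no acceleration is possible. We also prove a non-asymptotic bound that allows $\kappa$ to grow with $N$. It implies that an algorithm with $N^{1+o(1)}$ bits needs $N^{5/4-o(1)}$ samples in the worst case to reach a small fixed error, even when the mixing parameters are within a factor of four of the best possible. Under independence, $O(N)$ samples suffice.

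## I. Introduction

Algorithms of the LMS family are chosen in practice because they keep only a few vectors in memory, whereas least squares keeps a matrix. Ahn [1] proved that the delayed version, with step size $a/n$, converges on every sample path that satisfies a mixing condition, a law of large numbers and a norm bound. His proof rests on a contraction estimate of the type introduced by Weiss and Mitra [2]. That estimate weakens in proportion to the mixing constant, and his simulations slow down as the eigenvalue spread grows. Chitour, Mason and Prandi [3] showed that bounds of this type essentially describe the worst case of the gradient flow.

One may hope that a different small algorithm does better. If the same block of data, with eigenvalue spread $\kappa$, is presented repeatedly, Chebyshev iteration reduces the number of blocks needed from order $\kappa$ to order $\sqrt\kappa$. Momentum gives a similar gain for independent Gaussian inputs [4]. Acceleration is known to fail for some changing or non-quadratic problems: see Guille-Escuret et al. [5] for gradient oracles and Kovalev et al. [6] for time-varying networks. Blanchard [7] proved a memory–query trade-off for separation oracles. These results restrict how the data are accessed, so they do not cover an algorithm that sees every input vector and may process it in any way.

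For such algorithms, Dagan, Kur and Shamir [8] showed that approximately solving one system of $N$ equations in one pass requires $\Omega(N^2)$ bits. Sharan, Sidford and Valiant [9] showed that, with subquadratic memory and independent isotropic Gaussian inputs, a very small error $\varepsilon$ requires $\Omega(N\ln\ln(1/\varepsilon))$ samples. A recent preprint [10] improves this to $\Omega(N\ln(1/\varepsilon))$. None of these three bounds grows with the eigenvalue spread, although a polynomial dependence is conjectured in [9] for independent Gaussian inputs.

In this paper we show that under the mixing condition the dependence is linear, and we find the exact constant. With $M\ge N$ bits, $\kappa\ge2$ and $\varepsilon\le1/2$, reaching error $\varepsilon$ takes at least

$$(1-o(1))\,\frac{\ln(1/\varepsilon)}{\ln\frac{\kappa+1}{\kappa-1}}$$

blocks in the worst case, provided that $\kappa^2M\ln(N/\varepsilon)=o(N^2)$. Up to rounding, this is the number that block LMS [11] needs. We know of no earlier bound linear in $\kappa$ for unrestricted memory-limited algorithms. Repeated blocks and independent Gaussian inputs cannot give one, since acceleration works for them.

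## II. Formulation of the Problem

At time $n=1,2,\dots$ we observe an input vector $X(n)\in\mathbb R^N$ and a desired signal $u(n)$, and we wish to estimate the Wiener solution $W_{opt}$. The DLMS algorithm with delay $d$ and step size $\mu$ is

$$W(n+1)=W(n)+\mu\{u(n-d)-X(n-d)^TW(n-d)\}X(n-d),\tag{1}$$

with $W(1)=0$ and no update for $n\le d$.

We compare it with all algorithms of a given memory size, in the model of [8]. An *$M$-bit algorithm* has a state $s(n)\in\{0,1\}^M$, starting from $s(0)=0$, and an estimate $\hat W(n)$:

$$s(n)=f_n\big(s(n-1),X(n),u(n),\omega\big),\qquad \hat W(n)=g_n\big(s(n),\omega\big).\tag{2}$$

Here $f_n$ and $g_n$ are arbitrary measurable maps, and $\omega$ is a random seed independent of the data. The clock, the seed and all computation within a step are free. Every finite-precision implementation of (1), with its pipeline counted in $M$, has this form. So do the normalized, momentum, variable-step and affine projection variants.

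An algorithm *attains accuracy $\varepsilon$ at time $n$* on a class of data sequences if, for each sequence in the class,

$$P_\omega\{\|\hat W(n)-W_{opt}\|\le\varepsilon\}\ge \tfrac12 .$$

Thus the data are not allowed to react to the random choices of the algorithm. We measure the memory by

$$\theta=\frac{\sqrt{M\ln(N/\varepsilon)}}{N}.\tag{3}$$

## III. Assumptions and Idea of Proof

The hypotheses of [1] are the following.

**(A1)** There are $T$ and $\alpha>0$ such that, for all $n$,
$$\frac1T\sum_{i=0}^{T-1}\frac{X(n+i)X(n+i)^T}{\|X(n+i)\|^2}\succeq\alpha I .$$

**(A2)** The time averages of $X(n)X(n)^T$ and $u(n)X(n)$ converge to $R$ and $RW_{opt}$.

**(A3)** $0<k\le\|X(n)\|^2\le K$ for all $n$.

We prove the lower bound on a smaller class, which makes it stronger. Let $\kappa>1$ and

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad G_j=\sum_{n=(j-1)N+1}^{jN}X(n)X(n)^T .$$

The class $\mathcal C_N(\kappa)$ consists of the data sequences with these properties.

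**(B1)** $(1-\rho)I\preceq G_j\preceq(1+\rho)I$ for every block $j$.

**(B2)** $X(n)$ is periodic, and the time average of $X(n)X(n)^T$ is $I/N$.

**(B3)** $\|X(n)\|=1$ and $u(n)=X(n)^TW_{opt}$ for all $n$, where $\|W_{opt}\|\le1$.

These imply (A1) with $T=2N$ and $\alpha=1/(N(\kappa+1))$, as well as (A2) and (A3). Each block has eigenvalue spread at most $\kappa$, while $R=I/N$ is known in advance. A periodic sequence with a random phase is stationary and ergodic, and each phase has positive probability. Hence a guarantee that holds with probability one for such processes must hold on all of $\mathcal C_N(\kappa)$.

A single block determines $W_{opt}$. With $O(N^2\ln(N\kappa/\varepsilon))$ bits one can store it and attain accuracy $\varepsilon$ at time $N$. Any slower rate is therefore due to memory alone.

The idea of the construction is as follows. The part of $W_{opt}$ that has not yet been learned lies in a large subspace, which turns slightly from block to block. The first part of a block describes the turn, but its desired signals contain nothing new. The second part gives the missing measurements, which can be decoded only by an algorithm that remembers the turn. This order of disclosure resembles that of Maurer's bounded-storage cipher [12].

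Fix $0<\delta<1$, $0<\varepsilon<1$ and a number of blocks $t\ge1$. Put

$$\eta=\frac{\delta^3}{54},\quad m=\Big\lfloor\frac{\eta^2N}{8}\Big\rfloor,\quad \lambda=\rho^{1+\delta},\quad \sigma=\sqrt{1-\lambda^2},\quad L=\Big\lceil\frac N\varepsilon\Big\rceil .\tag{4}$$

Let $\zeta$ be uniform in the unit ball of $\mathbb R^m$. Obtain $\xi$ from $\zeta$ by rounding each coordinate toward zero to a multiple of $1/L$. Then

$$\|\xi\|\le1,\qquad \|\xi-\zeta\|\le\varepsilon/\sqrt N .\tag{5}$$

Let $\Gamma_1,\dots,\Gamma_{t+1}$ be $N\times m$ matrices whose entries are independent centered Gaussians, independent of $\zeta$. The entries of $\Gamma_j$ have variance $\lambda^{2j-2}\sigma^2/N$ for $j\le t$, and those of $\Gamma_{t+1}$ have variance $\lambda^{2t}/N$. Define

$$F_j=\sum_{i=j+1}^{t+1}\Gamma_i,\qquad V_j=\operatorname{range}F_j,\qquad z_j=\Gamma_j\xi,\qquad c_j=\sum_{i=1}^jz_i .$$

The entries of $F_j$ have variance $\lambda^{2j}/N$. We choose $W_{opt}=F_0\xi/(1+\eta)$, so that

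$$(1+\eta)W_{opt}=c_j+F_j\xi\qquad(0\le j\le t).\tag{6}$$

Almost surely $\dim V_j=m$ and $\dim(V_{j-1}+V_j)=2m$. Block $j$ consists of two parts, in this order:

- the *head*, an orthonormal basis of $(V_{j-1}+V_j)\cap V_{j-1}^\perp$, which has $m$ vectors;
- the *tail*, an orthonormal basis of $V_j^\perp$, which has $N-m$ vectors.

Each basis is a fixed measurable function of its subspace. The desired signal is $u=X^TW_{opt}$. By (6),

$$(1+\eta)\,u=\begin{cases}X^Tc_{j-1}&\text{in the head of block } j,\\ X^Tc_j&\text{in the tail of block } j.\end{cases}\tag{7}$$

We will show that after $t$ blocks the algorithm knows little about $\xi$, even if it is given $c_t$ and $F_t$. By (6), its error is then about $\|F_t\xi\|\approx\lambda^t$.

## IV. Proof of the Lower Bound

Entropy $H$ and mutual information $I$ are measured in nats.

**Lemma 1.** Let $\Gamma$ be a matrix with i.i.d. centered Gaussian entries. Let $s$ take at most $2^M$ values. Let $\xi$ take values in a finite set of vectors whose inner products, including squared norms, take at most $J$ values. The joint law of $(\Gamma,s,\xi)$ is otherwise arbitrary. Then for every integer $p\ge1$,

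$$H(\xi\mid s,\Gamma\xi)\ \ge\ H(\xi\mid s,\Gamma)-\frac Mp-p\ln J .\tag{8}$$

In words, an observer who gives up $\Gamma$ in exchange for the exact value of $\Gamma\xi$ learns little about $\xi$. The loss is additive, and no independence between $\xi$, $s$ and $\Gamma$ is needed. These two features allow the lemma to be iterated although successive blocks are strongly dependent. The proof uses $p$ conditionally independent copies of $\xi$, a familiar device related to the high moments used in [13] and [9].

*Proof:* See Appendix I.

**Lemma 2.** Let $\kappa\ge1+\delta$ and $t<N$, and let $N$ be large enough in terms of $\delta$. With probability at least $1/2$, both of the following hold.

(a) The $t$ blocks of Section III begin a sequence of $\mathcal C_N(\kappa)$ whose Wiener solution is $W_{opt}$.

(b) The smallest singular value of $F_t=\Gamma_{t+1}$ is at least $(1-\eta)\lambda^t$.

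*Proof:* See Appendix II.

**Theorem.** For every $0<\delta<1$ there are constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, $M\ge N$, $\kappa\ge1+\delta$, $0<\varepsilon<1$ and $t\ge1$. If an $M$-bit algorithm attains accuracy $\varepsilon$ at time $tN$ on $\mathcal C_N(\kappa)$, then

$$\varepsilon\ \ge\ (1-\delta)\left[\rho^{1+\delta}e^{-C\theta}\right]^t .\tag{9}$$

*Proof of the Theorem:* We take $C=640/\eta^2$ and write $g=\ln(N/\varepsilon)$.

*Step 1: a counting bound.* Let the input cycle through the coordinate vectors, and let $W_{opt}$ be uniform in the unit ball. These sequences belong to $\mathcal C_N(\kappa)$. For each seed there are at most $2^M$ possible estimates, so $2^M\varepsilon^N\ge1/2$. Therefore

$$\ln(1/\varepsilon)\le M,\qquad g\le2M .\tag{10}$$

If $t\ge N$, then $t\theta\ge\sqrt{Mg}\ge\ln(1/\varepsilon)$, and (9) follows. From now on let $t<N$.

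Run the algorithm on the random blocks of Section III. By Lemma 2(a) and the assumed accuracy, the event

$$\mathcal E=\{\text{Lemma 2(b) holds and }\|\hat W(tN)-W_{opt}\|\le\varepsilon\}$$

has probability at least $1/4$. Fix a seed for which this remains true. The algorithm is now deterministic. The entropies below refer to the construction of Section III, without conditioning on $\mathcal E$.

*Step 2: the information gained in one block.* Let $s_j$ be the state just after the head of block $j$, and let $s_0=0$. Put

$$D_j=(z_1,\dots,z_{j-1},\Gamma_{j+1},\dots,\Gamma_{t+1}).$$

Between $s_{j-1}$ and $s_j$ the algorithm reads the tail of block $j-1$, if $j>1$, and the head of block $j$. Their input vectors are determined by $F_{j-1}$ and $F_j$. By (7), their desired signals are determined by these vectors and $c_{j-1}$. Thus $s_j$ is a function of $(s_{j-1},\Gamma_j,D_j)$.

Define

$$h_j=H(\xi\mid s_j,z_1,\dots,z_j,\Gamma_{j+1},\dots,\Gamma_{t+1}).$$

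Then $h_0=H(\xi)$, and the preceding observation gives

$$H(\xi\mid s_j,\Gamma_j,D_j)\ \ge\ H(\xi\mid s_{j-1},\Gamma_j,D_j)=h_{j-1}.\tag{11}$$

The variable $D_j$ is a function of $\xi$ and the matrices other than $\Gamma_j$, so $\Gamma_j$ is independent of it. We may therefore apply Lemma 1 to $(\Gamma_j,s_j,\xi)$ conditionally on $D_j$, and then average. Together with (11), this yields

$$h_j\ge h_{j-1}-M/p-p\ln J .$$

The inner products between possible values of $\xi$ are multiples of $L^{-2}$ in $[-1,1]$. So we can take $J=2L^2+1$, and $\ln J\le3g$ for $N\ge9$. Choose $p=\lceil\sqrt{M/g}\,\rceil$. By (10),

$$h_{j-1}-h_j\le4\sqrt{Mg}+3g\le9\sqrt{Mg}=9N\theta .$$

Let $\mathcal O=(s_t,z_1,\dots,z_t,\Gamma_{t+1})$. It depends on $\zeta$ only through $\xi$. Summing over $j$ gives

$$I(\zeta;\mathcal O)=I(\xi;\mathcal O)=h_0-h_t\le9tN\theta .\tag{12}$$

*Step 3: the information needed.* The tail of block $t$, and hence $\hat W(tN)$, is a function of $\mathcal O$. So is

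$$\hat\zeta=F_t^{+}\{(1+\eta)\hat W(tN)-c_t\},$$

where $F_t^+$ is the pseudoinverse. On $\mathcal E$, equations (5) and (6) give

$$\|\hat\zeta-\zeta\|\le\Big(\frac{1+\eta}{1-\eta}+\frac1{\sqrt N}\Big)\frac{\varepsilon}{\lambda^t}\le\frac{\varepsilon}{(1-\delta)\lambda^t}=:b$$

for large $N$. If $b\ge1$, then (9) holds, so assume $b<1$.

The event $\|\hat\zeta-\zeta\|\le b$ has probability at least $1/4$. If $\zeta$ and $\mathcal O$ were independent, its probability would be at most $b^m$, by comparison of volumes. Apply the data processing inequality for relative entropy to the indicator of this event. We obtain

$$I(\zeta;\mathcal O)\ge\frac m4\ln\frac1b-\ln2 .\tag{13}$$

For large $N$ we have $m\ge\eta^2N/16$ and $N\theta\ge1$. Then (12) and (13) give

$$\ln\frac1b\le\frac{40\,tN\theta}{m}\le Ct\theta ,$$

which is (9). Q.E.D.

## V. Comparison with the LMS Algorithms

We first record two upper bounds. The first is the classical rate of gradient descent, with rounding errors included. The second adapts to the delayed recursion the triangular truncation argument that Oswald and Zhou [14] used for the Kaczmarz method.

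**Proposition.** On $\mathcal C_N(\kappa)$ the following hold.

(a) For $0<\gamma\le1$, block LMS with step size one can be run with $O(N\ln(2N\kappa/\gamma))$ bits so that $\|\hat W(tN)-W_{opt}\|\le\rho^t+\gamma$ for all $t$.

(b) Let $0\le d\le N$, $\Lambda=1+\lceil\log_2N\rceil$ and $\mu=1/(8\Lambda)$. In exact arithmetic, the DLMS algorithm (1) satisfies

$$\|W(tN+d+1)-W_{opt}\|^2\le\Big(1-\frac1{4\Lambda(\kappa+1)}\Big)^t .$$

*Proof:* See Appendix III.

**Corollary 1.**

(a) Fix $\kappa>1$ and $t\ge1$. Let $\varepsilon^*$ be the infimum of the accuracies that $M$-bit algorithms attain at time $tN$ on $\mathcal C_N(\kappa)$. If $N\to\infty$ and $M=o(N^2/\ln N)$, then $\liminf\varepsilon^*\ge\rho^t$. If also $M/(N\ln N)\to\infty$, then

$$\varepsilon^*\to\Big(\frac{\kappa-1}{\kappa+1}\Big)^t .$$

(b) Let $M\ge N$, $\kappa\ge2$ and $\varepsilon\le1/2$ vary so that $\kappa\theta\to0$. Attaining accuracy $\varepsilon$ at time $tN$ requires

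$$t\ge(1-o(1))\,\frac{\ln(1/\varepsilon)}{\ln(1/\rho)} .$$

*Proof:* (a) Extra memory does no harm, so we may assume $M\ge N$. Fix $\varepsilon<\rho^t$, and choose $\delta\le\kappa-1$ so small that $(1-\delta)\rho^{(1+\delta)t}>\varepsilon$. Since $\theta\to0$, inequality (9) fails for large $N$, so $\varepsilon$ is not attainable. The upper bound is Proposition (a) with $\gamma=1/N$.

(b) Since $\theta\ge\sqrt{(\ln 2)/N}$, we have $N\to\infty$. Rewrite (9) as

$$t\ge\frac{\ln(1/\varepsilon)+\ln(1-\delta)}{(1+\delta)\ln(1/\rho)+C\theta}.\tag{14}$$

As $\ln(1/\rho)\ge2/\kappa$, the term $C\theta$ is negligible for each fixed $\delta$. Now let $\delta\to0$. Q.E.D.

This shows how far the contraction estimate behind Lemma 1 of [1] can be improved. For $\kappa\ge2$, that estimate needs at least order $\kappa N^2$ blocks to certify that the error on $\mathcal C_N(\kappa)$ is halved. The DLMS algorithm in fact halves it within $O(\kappa\ln N)$ blocks. In the range of Corollary 1(b), no algorithm does so in fewer than $(1-o(1))\ln2/\ln(1/\rho)$ blocks, which is about $\kappa(\ln 2)/2$ for large $\kappa$.

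We next return to the one-sided condition (A1). Considering rank and trace shows that it forces $T\ge N$ and $\alpha\le1/N$. Convergence is slow even when both parameters are close to these limits.

**Corollary 2.** There are absolute constants $c,\theta_0>0$ with the following property. Let $M\ge N$, $\varepsilon\le1/4$ and $\theta\le\theta_0$. Suppose an $M$-bit algorithm attains accuracy $\varepsilon$ at time $n\ge1$ on all periodic sequences that satisfy (B3), and (A1) with $T=4N$ and $\alpha=1/(4N)$. Then

$$n\ \ge\ c\,N\left(\frac{N^2}{M\ln(N/\varepsilon)}\right)^{1/4}\ln\frac1\varepsilon .\tag{15}$$

*Proof:* Put $q=\lfloor\theta^{-1/2}\rfloor$ and $N'=\lfloor N/q\rfloor$. Since $\theta\ge N^{-1/2}$, we have $N\ge\theta_0^{-2}$ and $N'\ge N/(2q)\ge N^{3/4}/2$. For small $\theta_0$, therefore, $q\ge2$ and the Theorem with $\delta=1/2$ applies in dimension $N'$.

Take a sequence in $\mathcal C_{N'}(q)$ and place it in the first $N'$ coordinates. Repeat each sample $q$ times in succession. After each block, append the remaining $N-N'$ coordinate vectors with desired signal zero. The enlarged block has length between $N$ and $2N$. Its Gram matrix is at least $I$, because $q(1-\rho)=2q/(q+1)\ge1$. Any $4N$ consecutive samples contain a whole enlarged block, so the new sequence satisfies the hypotheses.

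One transition in (2) can simulate several, and the state can be frozen after $n$ simulated samples. We thus obtain an $M$-bit algorithm that attains accuracy $\varepsilon$ on $\mathcal C_{N'}(q)$ after $t=\lceil n/N\rceil$ blocks. In dimension $N'$ the parameter (3) is at most $2q\theta\le2/q$, and $\ln(1/\rho)\le4/q$. By (14),

$$t\ge\frac{q\ln(1/\varepsilon)}{2(6+2C)} .$$

For small $\theta_0$ the right side is at least $2$. Hence $n\ge N(t-1)\ge Nt/2$, which gives (15). Q.E.D.

For comparison, suppose that the input vectors are i.i.d., with (B3) and $R\succeq I/(4N)$. LMS with step size one then multiplies $E\|W(n)-W_{opt}\|^2$ by at most $1-1/(4N)$ at each step, so a fixed accuracy takes $O(N)$ samples. Under the mixing condition with the same constant, (15) shows that every algorithm with $N^{1+o(1)}$ bits needs $N^{5/4-o(1)}$ samples in the worst case. Giving up independence therefore has a polynomial cost that no algorithm of this size can avoid.

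## VI. Conclusion

We have found the best worst-case rate of memory-limited adaptive algorithms under the two-sided mixing condition (B1). For a fixed spread and a fixed number of blocks, the factor $(\kappa-1)/(\kappa+1)$ of block LMS is optimal until the memory is within a logarithmic factor of $N^2$. The hard inputs satisfy all the assumptions of [1] and have a known white correlation matrix.

The results have three limitations.

- The lower bound needs general input vectors. With a single tapped delay line, a whole block is described by $O(N)$ numbers and can simply be stored.
- The bounds do not match when $\kappa\theta$ is large, and we do not claim that the exponent $1/4$ in (15) is the best possible.
- The hard inputs are dependent, so the Theorem does not decide the conjecture of [9] on independent Gaussian inputs.

## Appendix I

We prove Lemma 1. Given $(s,\Gamma)$, draw $\xi_1,\dots,\xi_p$ independently from the conditional law of $\xi$. Put

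$$\Xi=[\xi_1\ \cdots\ \xi_p],\qquad Z=\Gamma\Xi,\qquad Q=\Xi^T\Xi .$$

Each triple $(\Gamma,s,\xi_i)$ has the law of $(\Gamma,s,\xi)$. Conditional independence and subadditivity give

$$H(\Xi\mid s,\Gamma)=pH(\xi\mid s,\Gamma),\qquad H(\Xi\mid s,Z)\le pH(\xi\mid s,\Gamma\xi).\tag{I-1}$$

The matrix $Q$ takes at most $J^{p^2}$ values, so

$$H(\Xi\mid s,Q)\ge H(\Xi\mid s)-p^2\ln J .\tag{I-2}$$

Let $P_\Gamma$ be the Gaussian law of $\Gamma$. For a fixed matrix $\Xi$, its image under $\Gamma\mapsto\Gamma\Xi$ has independent Gaussian rows with covariance proportional to $Q$. The image thus depends only on $Q$; call it $\nu_Q$. Writing $\mathrm{KL}$ for relative entropy, we have

$$\begin{aligned}
I(\Xi;Z\mid s,Q)&\le E\,\mathrm{KL}(P_{Z\mid\Xi,s}\,\|\,\nu_Q)\\
&\le E\,\mathrm{KL}(P_{\Gamma\mid\Xi,s}\,\|\,P_\Gamma)\\
&=I(\Gamma;s)+I(\Gamma;\Xi\mid s)\\
&\le M+H(\Xi\mid s)-H(\Xi\mid s,\Gamma).
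\end{aligned}\tag{I-3}$$

In the first line, $Q$ is a function of $\Xi$, and replacing the reference law $P_{Z\mid s,Q}$ by $\nu_Q$ can only increase the average relative entropy. The second line is data processing. The last uses $H(s)\le M\ln 2\le M$.

By (I-2) and (I-3),

$$H(\Xi\mid s,Z)\ge H(\Xi\mid s,Q)-I(\Xi;Z\mid s,Q)\ge H(\Xi\mid s,\Gamma)-M-p^2\ln J .$$

Substituting (I-1) and dividing by $p$ gives (8). Q.E.D.

## Appendix II

We prove Lemma 2, using the following bound [15, Theorem II.13]. Let an $N\times l$ matrix, $l\le N$, have independent centered Gaussian entries of variance $1/N$. Then, with probability at least $1-2e^{-Nx^2/2}$, all its singular values lie within $\sqrt{l/N}+x$ of $1$.

For $1\le j\le t$, the $N\times2m$ matrix

$$S_j=\big[\,\lambda^{-j}F_j\quad \lambda^{1-j}\sigma^{-1}\Gamma_j\,\big]$$

is of this form. Take $x=\eta/2$ and note that $\sqrt{2m/N}\le\eta/2$. With probability at least $1-2Ne^{-\eta^2N/8}$, the singular values of every $S_j$ lie in $[1-\eta,1+\eta]$. This probability is at least $1/2$ for large $N$, and we work on that event.

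For $y\in\mathbb R^m$,

$$F_jy=\lambda^jS_j\begin{pmatrix}y\\0\end{pmatrix},\qquad F_{j-1}y=\lambda^{j-1}S_j\begin{pmatrix}\lambda y\\ \sigma y\end{pmatrix}.\tag{II-1}$$

The first identity with $j=t$ proves (b). The second with $j=1$ gives $\|F_0\|\le1+\eta$, so $\|W_{opt}\|\le1$.

*The angle between successive subspaces.* Since $\kappa\ge1+\delta$, we have $\rho\ge\delta/3$, and hence $\delta\rho^2\ge6\eta$. Bernoulli's inequality gives $1-\rho^{2\delta}\ge\delta(1-\rho^2)$. Therefore

$$\sigma^2=1-\rho^2+\rho^2(1-\rho^{2\delta})\ge(1+6\eta)(1-\rho^2)\ge\Big(\frac{1+\eta}{1-\eta}\Big)^2(1-\rho^2),\tag{II-2}$$

where the last step uses $\eta\le1/6$.

By (II-1), each $v\in V_{j-1}$ is the image under $S_j$ of a vector $(\lambda y,\sigma y)$. Thus $\|v\|\le(1+\eta)\|y\|$, and the distance from $v$ to $V_j$ is at least $(1-\eta)\sigma\|y\|$. By (II-2), this distance is at least $\sqrt{1-\rho^2}\,\|v\|$. If $P_j$ is the orthogonal projection onto $V_j$, we conclude that

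$$\|P_jP_{j-1}\|\le\rho .\tag{II-3}$$

*The spectrum of a block.* Let $U=V_{j-1}+V_j$, with projection $P_U$. By construction,

$$G_j=(P_U-P_{j-1})+(I-P_j).$$

This equals the identity on $U^\perp$, and $2I-(P_{j-1}+P_j)$ on $U$. Let the columns of $A$ and $B$ be orthonormal bases of $V_{j-1}$ and $V_j$. The eigenvalues of $P_{j-1}+P_j=[A\ B][A\ B]^T$ on $U$ are those of

$$\begin{pmatrix}I&A^TB\\B^TA&I\end{pmatrix}.$$

By (II-3) they lie in $[1-\rho,1+\rho]$. So $G_j$ satisfies (B1).

*The periodic extension.* We have

$$2I-G_j=(I-P_U)+P_{j-1}+P_j .$$

This is the Gram matrix of $N$ unit vectors, namely orthonormal bases of $U^\perp$, $V_{j-1}$ and $V_j$. It also satisfies (B1). Append these $t$ complementary blocks to the original ones, repeat the $2t$ blocks periodically, and put $u=X^TW_{opt}$ throughout. The time average of $XX^T$ is $2tI/(2tN)=I/N$. Thus (B1)–(B3) hold, which proves (a). Q.E.D.

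## Appendix III

We prove the Proposition.

(a) Keep two registers, a weight vector $\hat W$ and an accumulator, both initially zero. At each sample add $\{u(n)-X(n)^T\hat W\}X(n)$ to the accumulator, and round its coordinates to multiples of $\gamma/(\kappa N^{3/2})$. At the end of each block copy the accumulator into $\hat W$.

The rounding errors in one block have total norm at most $\gamma/\kappa\le\gamma(1-\rho)$. Without them, block $j$ multiplies the weight error by $I-G_j$, whose norm is at most $\rho$. By induction, the error after $t$ blocks is at most $\rho^t+\gamma\le 2$.

Every partial sum $G'$ of a block satisfies $0\preceq G'\preceq2I$, so $\|I-G'\|\le1$. Both registers therefore have norm at most $4$ at all times, which gives the stated number of bits.

(b) Put $Y(n)=W(n)-W_{opt}$ and $e(n)=X(n)^TY(n)$. By (1),

$$Y(n)=Y(1)-\mu\sum_{1\le i<n-d}e(i)X(i).$$

Let $\mathbf X_j$ be the matrix whose columns are the inputs of block $j$. Let $e_j$ be the vector of the $e(n)$ in that block, with $e_0=0$. Define $Y_j=Y((j-1)N+d+1)$ and $a_j=\mathbf X_j^TY_j$. Then

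$$Y_{j+1}=Y_j-\mu\mathbf X_je_j .\tag{III-1}$$

For $n$ in block $j$,

$$e(n)-X(n)^TY_j=\mu\sum_{i\ge1}\big[\mathbf 1\{i\le(j-1)N\}-\mathbf 1\{i<n-d\}\big]X(n)^TX(i)\,e(i).$$

Because $d\le N$, only blocks $j-1$ and $j$ contribute. Up to sign, their coefficient matrices are triangular parts of square submatrices of $\mathbf X_j^T\mathbf X_{j-1}$ and $\mathbf X_j^T\mathbf X_j$. Each of these two products has norm at most $2$.

Taking a triangular part increases the norm by a factor of at most $\Lambda$. Indeed, repeated bisection splits the triangle into its diagonal and at most $\lceil\log_2N\rceil$ layers, and each layer consists of submatrices with disjoint rows and disjoint columns. Hence

$$\|e_j-a_j\|^2\le(2\Lambda\mu)^2(\|e_j\|+\|e_{j-1}\|)^2\le\tfrac18\big(\|e_j\|^2+\|e_{j-1}\|^2\big).$$

Now square (III-1). Use $2a_j^Te_j=\|a_j\|^2+\|e_j\|^2-\|e_j-a_j\|^2$, together with $\|a_j\|^2\ge(1-\rho)\|Y_j\|^2$ and $\mu\|\mathbf X_je_j\|^2\le\frac14\|e_j\|^2$. We obtain

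$$\|Y_{j+1}\|^2+\tfrac58\mu\|e_j\|^2\le\{1-\mu(1-\rho)\}\|Y_j\|^2+\tfrac18\mu\|e_{j-1}\|^2 .$$

Since $1-\mu(1-\rho)\ge7/8$, each block multiplies the quantity $\|Y_j\|^2+\frac12\mu\|e_{j-1}\|^2$ by at most

$$1-\mu(1-\rho)=1-\frac1{4\Lambda(\kappa+1)} .$$

Its initial value is $\|W_{opt}\|^2\le1$. Q.E.D.
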